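# Steady Navier–Stokes Equations with Directional Do-Nothing Boundary Condition: Truncation Error and Sharp Upstream Influence for Attached Plane Channel Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error made when a steady flow in a plane channel is cut by an outlet carrying the classical, directional or regularized directional do-nothing condition. The flow is assumed to be attached, meaning that its streamwise velocity is comparable to the distance from the walls. The flow and the walls are also assumed to vary only over lengths of the order of the Reynolds number Re. The flow need not be symmetric, fully developed or close to the Poiseuille flow. For large Re, any channel length and a regularization parameter of size $O(\mathrm{Re}^{-2})$, we prove that the truncated problem has a locally unique solution. Its $H^1$ error at distance $\ell$ from the outlet is at most $C\,\mathrm{Re}^{-9/8}\exp(-c\,\ell\,\mathrm{Re}^{-1/7})$. We show that the exponent $1/7$, predicted by F. T. Smith for upstream influence in channels, is optimal. For symmetric flows the decay rate is independent of Re. In a straight channel with inflow polynomially close to the Poiseuille profile, local well-posedness and exponential convergence hold at every $\mathrm{Re}\ge1$.

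**Keywords** Navier–Stokes equations · Directional do-nothing boundary condition · Truncation error · Upstream influence · High Reynolds number

**Mathematics Subject Classification** 76D05 · 35Q30 · 76D03 · 76D10

## 1 Introduction

Simulations of flows in channels and vessels require an artificial outlet. The usual choice there is the classical do-nothing (CDN) condition [1]. Its directional version (DDN) adds a term that controls backflow [2, 3]; see [4] for recent developments. Nogueira, Silvestre and Tiago [5] use a regularized version (RDDN) to recover an inflow from velocity data. Their analysis assumes data that are small compared with the viscosity, while their computations are run at $\mathrm{Re}=180$.

Such a computation is useful only if the truncated problem reproduces the flow that was cut. Error estimates of this kind are known for linearized equations [6] and for small data in systems of pipes [7]. The classical spatial decay estimates also require a small Reynolds number [8]. At large Re a channel flow develops over a length of order Re, so the outlet often lies where the flow is not yet parabolic. One then wants to know how large the error is and how far upstream it reaches. We are not aware of estimates answering these questions as $\mathrm{Re}\to\infty$.

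Formal asymptotics suggest an answer. Smith [9] found that asymmetric disturbances of a channel flow are felt upstream over $\mathrm{Re}^{1/7}$ widths; see also the eigenvalue computations in [10]. On the rigorous side, the linearization at the Poiseuille flow in an infinite or periodic strip was studied in [11, 12]. Quoting from memory, its invertibility without symmetry or restriction on the flux was recently obtained by Galdi, Gazzola, Korobkov, Ren and Sperone; we claim nothing new for the infinite strip. Flows near shear flows in finite channels are treated in [13, 14], with aims other than the truncation error.

Our aim is to prove that Smith's length governs the error of the do-nothing conditions, for the nonlinear equations and for attached, slowly varying flows. We divide the stream function of the error by the streamwise velocity. This idea comes from steady boundary layer theory, where it is also combined with streamwise weights [15–18]; the paper [15] uses a stress-free outflow condition. Here we shift the denominator by the viscosity, which makes the quotient an admissible test function in the do-nothing problem. The resulting form remains coercive under exponential weights up to the rate $\mathrm{Re}^{-1/7}$, and this range is optimal.

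## 2 Formulation of the Problem, Structure of the Paper and Main Results

Fix $K\ge3$. Let $0<\nu=1/\mathrm{Re}\le1$ and $L\ge2$, and consider the channel

$$
\Omega=\{0<x<L,\ h_-(x)<y<h_+(x)\},\qquad K^{-1}\le h_+-h_-\le K,\quad |h_\pm'|\le K\nu. \tag{2.1}
$$

Its boundary consists of the inlet $\Gamma_{in}$ at $x=0$, the walls $\Gamma_W$ and the outlet $\Gamma_N$ at $x=L$. We put $d=\min\{y-h_-,h_+-y\}$ and $Q_s=\Omega\cap\{s<x<s+1\}$.

The flow to be reproduced is a solution $\bar v=(U,W)\in C^3(\overline\Omega)^2$, $\bar p\in C^1(\overline\Omega)$ of

$$
-\nu\Delta\bar v+\bar v\cdot\nabla\bar v+\nabla\bar p=f,\quad \nabla\cdot\bar v=0\ \text{ in }\Omega,\qquad \bar v=0\ \text{ on }\Gamma_W, \tag{2.2}
$$

with a streamwise force $f=f_1e_1$, for instance $f=0$. We call it an *attached flow* if

$$
K^{-1}d\le U\le Kd,\qquad |\partial_x^i\partial_y^jU|\le K\nu^i,\qquad |\partial_x^i\partial_y^jW|\le K\nu^{i+1}\qquad(i+j\le3). \tag{2.3}
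$$

This is the usual scaling of a developing flow without separation. Three examples are the following.

- The Poiseuille flow $v_P=(1-y^2,0)$ in the straight channel $|y|<1$.
- Any solenoidal field that vanishes on the walls and satisfies (2.3), if it is smooth. The second equation in (2.2) then defines $\bar p$, and the first defines $f_1$.
- The Jeffery–Hamel flows [19] in a wedge of half-angle $\alpha=\gamma\nu$, with $\gamma>0$ fixed below the separation value. Their radial velocity is $F(\theta/\alpha)/(\alpha r)$, where $F'''+2\gamma FF'+4\alpha^2F'=0$, $F(\pm1)=0$ and $F(0)=1$. For small $\nu$, the portion $1<\alpha x<2$ satisfies (2.1) and (2.3) with $K=K(\gamma)$. These flows are unforced and stay at a fixed distance from parabolic profiles as $\nu\to0$.

The truncated problem is

$$
\begin{cases}
-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\quad \nabla\cdot v=0&\text{in }\Omega,\\
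v=g\ \text{ on }\Gamma_{in},\qquad v=0&\text{on }\Gamma_W,\\
\nu\partial_xv-pe_1+\frac12\Psi(v_1)(v-v_r)=0&\text{on }\Gamma_N.
\end{cases} \tag{2.4}
$$

Throughout, $\Psi$ is Lipschitz with constant $K$ and, for some $\delta\ge0$,

$$
|\Psi(s)|\le K\delta,\quad |\Psi'(s)|\le K\delta^2s^{-2}\quad(s>0),\qquad\quad \|v_r\|_{H^{1/2}(\Gamma_N)}\le K. \tag{2.5}
$$

With $\delta=0$, this covers the CDN condition $\Psi=0$ and the DDN condition $\Psi(s)=\max\{0,-s\}$. With $\delta>0$, it covers both regularizations in [5, (2.6), (2.7)]. By Lemma 3.3, the Stokes reference flow $v_r$ of [5] is admissible after enlarging $K$.

The true flow misses the CDN condition by

$$
\sigma=\nu\partial_x\bar v-(\bar p-\langle\bar p\rangle)e_1\quad\text{on }\Gamma_N,
$$

where $\langle\bar p\rangle$ is the mean of $\bar p$ over $\Gamma_N$. Since $\bar p_y=\nu\Delta W-\bar v\cdot\nabla W$, assumption (2.3) gives

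$$
\|\sigma\|_\infty\le C(K)\,\nu^2. \tag{2.6}
$$

We call the configuration *symmetric* if $h_-=-h_+$ and both $\bar v$ and $v_r$ have first component even and second component odd in $y$. Errors are measured in the norm

$$
\|w\|_\lambda^2=\int_\Omega e^{2\lambda(L-x)}\big(|w|^2+|\nabla w|^2\big).
$$

**Structure of the paper and main results.** Sect. 3 introduces the test function and some weighted inequalities. The key linear estimate is Theorem 4.2, and the nonlinear terms are treated in Sect. 5. The main result is Theorem 6.1: for an attached flow, small $\nu$ and $\delta\le K\nu^2$, problem (2.4) with $g=\bar v$ has a locally unique solution, and $\|v-\bar v\|_\lambda\le C\nu^{9/8}$ with $\lambda=c\nu^{1/7}$. Theorem 7.2 treats inflows close to the Poiseuille profile for every $\nu\le1$. Theorem 8.2 shows that the rate $\nu^{1/7}$ cannot be improved. Sect. 9 contains the conclusions.

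## 3 Notations and Auxiliary Results

Unless stated otherwise, constants $c,C$ depend only on $K$. In particular, they do not depend on $\nu$ or $L$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\operatorname{curl}\chi=(\chi_y,-\chi_x)$.

Let $\boldsymbol V$ be the space of solenoidal $H^1$ fields vanishing on $\Gamma_D=\Gamma_{in}\cup\Gamma_W$. Since $\Gamma_D$ is connected, every $w\in\boldsymbol V$ equals $\operatorname{curl}\chi$ for a unique $\chi\in H^2(\Omega)$ with $\chi=0$ and $\nabla\chi=0$ on $\Gamma_D$. We freely use Poincaré's inequality on vertical sections and the trace embedding $H^1(Q_{L-1})\subset L^p(\Gamma_N)$, $p<\infty$.

A solution of (2.4) is a solenoidal $v\in H^1(\Omega)^2$ with the prescribed Dirichlet values such that

$$
\nu(\nabla v,\nabla\varphi)+(v\cdot\nabla v,\varphi)+\frac12\int_{\Gamma_N}\Psi(v_1)(v-v_r)\cdot\varphi=(f,\varphi)\qquad\forall\varphi\in\boldsymbol V.
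$$

The pressure is recovered as in [5]. Test fields have zero flux through $\Gamma_N$. Hence, for $u=v-\bar v$, the equation reads

$$
A(u,\varphi)+N(u,\varphi)+\int_{\Gamma_N}\sigma\cdot\varphi=0\qquad\forall\varphi\in\boldsymbol V, \tag{3.1}
$$

where

$$
\begin{aligned}
A(u,\varphi)&=\nu(\nabla u,\nabla\varphi)+(\bar v\cdot\nabla u+u\cdot\nabla\bar v,\varphi),\\
N(u,\varphi)&=(u\cdot\nabla u,\varphi)+\frac12\int_{\Gamma_N}\Psi(U+u_1)(\bar v+u-v_r)\cdot\varphi.
\end{aligned}
$$

The exponent $1/7$ comes from part (b) of the next lemma.

**Lemma 3.1** *Let $J$ be an interval with length in $[K^{-1},K]$, and let $d$ be the distance to its endpoints. For $0<\nu\le\lambda$, put $e(g)=\int_J(\lambda d^2g^2+\nu d\,g'^2)$. Then:*

(a) *$\nu\int_J g^2\le C(\nu/\lambda)^{1/3}e(g)$ for $g\in H^1(J)$;*

(b) *$\lambda^3\int_Jq^2\le C(\lambda^7/\nu)^{1/3}e(q')$ for $q\in H^2(J)\cap H^1_0(J)$;*

(c) *$\int_Jq^2\le4\int_Jd^2q'^2$ if $q\in H^1(J)$ vanishes at the midpoint.*

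*Proof* We use Hardy's inequality $\int_0^bu^2\le4\int_0^by^2u'^2$, valid when $u(b)=0$. On each half of $J$ it gives (c).

Let $\eta=(\nu/\lambda)^{1/3}$. Near each endpoint, apply Hardy's inequality to $g$ times a cutoff at the scale $\min\{\eta,|J|/4\}$. Away from the endpoints, use $d\ge c\eta$. This gives

$$
\int_Jg^2\le C\eta^{-2}\int_Jd^2g^2+C\eta\int_Jd\,g'^2=\frac{C}{\lambda\eta^2}\,e(g),
$$

which is (a). Finally, splitting $\int_J|q'|$ at $d=\eta$ yields

$$
\sup_J q^2\le C\eta\int_Jq'^2+C\eta^{-1}\int_Jd^2q'^2\le\frac{C}{\lambda\eta}\,e(q').
$$

Since $\lambda^2/\eta=(\lambda^7/\nu)^{1/3}$, (b) follows. □

Let $0\le\lambda\le1$. For $w=\operatorname{curl}\chi\in\boldsymbol V$, define

$$
U_\nu=U+\nu,\qquad \rho=e^{2\lambda(L-x)},\qquad q=\frac{\chi}{U_\nu},\qquad Tw=\operatorname{curl}(\rho q). \tag{3.2}
$$

Then $q\in H^2(\Omega)$, both $q$ and $\nabla q$ vanish on $\Gamma_D$, and $T$ is an isomorphism of $\boldsymbol V$. We set

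$$
E=\int_\Omega\rho\big(\lambda U^2|\nabla q|^2+\nu U_\nu|\nabla^2q|^2\big),\qquad D=\int_\Omega\rho|\nabla q|^2,
$$

$$
|||w|||^2=\int_{\Gamma_N}U^2|\nabla q|^2+E+\nu D.
$$

For fixed $\nu$ and $L$, this Hilbert norm is equivalent to the $H^1$ norm on $\boldsymbol V$.

**Lemma 3.2** *For $w\in\boldsymbol V$, $\varphi=Tw$, $b\in L^{20}(\Gamma_N)$ and $1<p<\infty$,*

$$
\|w\|_\lambda^2+\int_\Omega\rho^{-1}\big(|\varphi|^2+\nu|\nabla\varphi|^2\big)\le C\nu^{-1}|||w|||^2, \tag{3.3}
$$

$$
\sup_{0\le x\le L}\ \rho^{-1}\int U_\nu^{1/2}|\varphi|^2\,dy\le C\nu^{-1}|||w|||^2, \tag{3.4}
$$

$$
\int_{\Gamma_N}|b||\varphi|\le C\nu^{-3/8}\|b\|_{L^{20}(\Gamma_N)}|||w|||, \tag{3.5}
$$

$$
\|w/U_\nu\|_{L^p(\Gamma_N)}+\|\varphi\|_{L^p(\Gamma_N)}\le C_p\,\nu^{-1}|||w|||. \tag{3.6}
$$

*Proof* We have $|\varphi|\le C\rho(|q|+|\nabla q|)$ and $|w|\le C(|q|+U_\nu|\nabla q|)$. Their gradients are bounded by $C\rho(|q|+|\nabla q|+|\nabla^2q|)$ and $C(|q|+|\nabla q|+U_\nu|\nabla^2q|)$, respectively. As $\nu\le U_\nu\le C$, this proves (3.3).

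The function $\Theta(x)=\rho\int U_\nu^{1/2}(q^2+|\nabla q|^2)\,dy$ vanishes at $x=0$. Since $\rho'\le0$ and $|U_x|\le KU_\nu$,

$$
\Theta'\le C\rho\int\big(U_\nu|\nabla^2q|^2+|\nabla q|^2\big)\,dy.
$$

Integration gives (3.4).

Next,

$$
\lambda^2\int_{\Gamma_N}U^2q^2=\lambda^2\int_\Omega\rho\big(2U^2qq_x-2\lambda U^2q^2+2UU_xq^2\big)\le\tfrac12E+C\nu D.
$$

Thus $\int_{\Gamma_N}U^2|\varphi|^2\le C|||w|||^2$. Interpolating with (3.4), we obtain

$$
\int_{\Gamma_N}U^{7/8}|\varphi|^2\le C\nu^{-3/4}|||w|||^2.
$$

Since $U^{-7/8}$ is bounded in $L^{10/9}(\Gamma_N)$, (3.5) follows from Hölder's inequality.

Finally, $\|\nabla q\|_{H^1(Q_{L-1})}\le C\nu^{-1}|||w|||$ and $|w|/U_\nu\le C(|q|/d+|\nabla q|)$. The trace theorem and Hardy's inequality on $\Gamma_N$ give (3.6). □

In particular, (3.3) implies

$$
|A(u,Tz)|\le C\nu^{-1/2}\|u\|_\lambda\,|||z|||\qquad(u\in H^1(\Omega)^2,\ z\in\boldsymbol V). \tag{3.7}
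$$

**Lemma 3.3** *Let $v_0$ be solenoidal, with $\sup_s\|v_0\|_{H^1(Q_s)}\le M$. The Stokes flow $v_r\in v_0+\boldsymbol V$ with the CDN condition satisfies $\|v_r\|_{H^{1/2}(\Gamma_N)}\le CM$.*

*Proof* Write $v_r=v_0+\operatorname{curl}\chi$, and test $(\nabla v_r,\nabla\varphi)=0$ with $\varphi=\operatorname{curl}(e^{2\mu(x-L)}\chi)$. For a small fixed $\mu>0$, Poincaré's inequality absorbs the derivatives of the weight. Therefore

$$
\int_\Omega e^{2\mu(x-L)}|\nabla^2\chi|^2\le C\int_\Omega e^{2\mu(x-L)}|\nabla v_0|^2\le CM^2,
$$

and the trace theorem concludes the proof. □

## 4 Well-Posedness of the Linearized Equations

In the variable $q$, the linearized inertial term is a transport term plus a remainder of order $\nu$.

**Lemma 4.1** *Let $w=\operatorname{curl}(U_\nu q)$, $\xi=\operatorname{curl}q$ and $a=\bar v\cdot\nabla\bar v$. Then*

$$
\bar v\cdot\nabla w+w\cdot\nabla\bar v=\bar v\cdot\nabla(U_\nu\xi)+\partial_y(qa)+\nu\,\xi\cdot\nabla\bar v. \tag{4.1}
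$$

*Proof* Since $W_y=-U_x$, we have $w=U_\nu\xi+q\bar v_y$. The left side of (4.1) therefore equals

$$
\bar v\cdot\nabla(U_\nu\xi)+\nu\,\xi\cdot\nabla\bar v+qa_y+\big[U\xi\cdot\nabla\bar v+(\bar v\cdot\nabla q)\bar v_y\big].
$$

The bracket is $Uq_y\bar v_x-Uq_x\bar v_y+(Uq_x+Wq_y)\bar v_y=q_ya$. □

**Theorem 4.2** *There are $c_0,c_1\in(0,1)$ and $C_1\ge1$, depending only on $K$, such that*

$$
A(w,Tw)\ge c_0|||w|||^2\qquad(w\in\boldsymbol V) \tag{4.2}
$$

*in each of the following cases:*

(i) *$\bar v$ is attached and $C_1\nu\le\lambda\le c_1\nu^{1/7}$;*

(ii) *$\bar v$ is attached and symmetric, $w$ is symmetric, and $C_1\nu\le\lambda\le c_1$;*

(iii) *$\bar v=v_P$ in the straight channel, $0<\nu\le1$ and $0\le\lambda\le c_1\nu^{1/7}$.*

*Proof* Put $m=UU_\nu\ge U^2$, and note that $Tw=\rho(\xi+2\lambda qe_2)$. By (2.3),

$$
|a|+|a_y|+|W|+|m_x|\le C\nu.
$$

These four quantities vanish for $v_P$.

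*Step 1: the transport term.* Let $I=(\bar v\cdot\nabla(U_\nu\xi),Tw)$. We have

$$
\bar v\cdot\nabla(U_\nu\xi)\cdot\xi=\tfrac12\bar v\cdot\nabla(U_\nu|\xi|^2)+\tfrac12a_1|\xi|^2,\qquad \bar v\cdot\nabla\rho=-2\lambda U\rho.
$$

Integrating by parts, with boundary terms only on $\Gamma_N$, gives

$$
\begin{aligned}
I={}&\int_{\Gamma_N}m\Big(\tfrac12|\nabla q|^2-2\lambda qq_x\Big)+\lambda\int_\Omega\rho m\big(q_y^2+3q_x^2-4\lambda qq_x\big)\\
&+\int_\Omega\rho\Big(\tfrac12a_1|\nabla q|^2+2\lambda U_\nu Wq_xq_y\Big).
\end{aligned}
$$

On the outlet we use $2\lambda|qq_x|\le\frac14q_x^2+4\lambda^2q^2$, together with

$$
\int_{\Gamma_N}mq^2=\int_\Omega\rho\big(2mqq_x-2\lambda mq^2+m_xq^2\big).
$$

The main volume integrand becomes $\lambda\rho m(q_y^2+3q_x^2-12\lambda qq_x+8\lambda^2q^2)$. Since $12\lambda|qq_x|\le2q_x^2+18\lambda^2q^2$,

$$
I\ge\frac14\int_{\Gamma_N}m|\nabla q|^2+\lambda\int_\Omega\rho m\big(|\nabla q|^2-10\lambda^2q^2\big)-C\nu D. \tag{4.3}
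$$

For $v_P$, the last term is absent.

*Step 2: the inertial remainder.* The last two terms of (4.1), tested with $Tw$, are bounded by $C\nu D$. For $v_P$ they contribute $2\nu\int_\Omega\rho\,yq_xq_y\ge-\nu D$.

*Step 3: the viscous term.* We have $\nabla w:\nabla Tw=\nabla^2\chi:\nabla^2(\rho q)$. Moreover, $\nabla^2(\rho q)=\rho(\nabla^2q+B)$ with $|B|\le C\lambda(|q|+|\nabla q|)$. Young's inequality gives

$$
|\nabla^2\chi:B|\le\tfrac14U_\nu|\nabla^2q|^2+C\lambda\big(q^2+|\nabla q|^2\big).
$$

The remaining product is

$$
\nabla^2\chi:\nabla^2q=U_\nu|\nabla^2q|^2+\nabla U\cdot\nabla|\nabla q|^2+q\,\nabla^2U:\nabla^2q.
$$

The terms containing an $x$-derivative of $U$ are bounded by $C\nu(|q|+|\nabla q|)|\nabla^2q|$. As $U_\nu\ge\nu$, this is at most $\frac14U_\nu|\nabla^2q|^2+C(q^2+|\nabla q|^2)$. In the other terms we integrate by parts in $y$:

$$
\int\big(U_y\partial_y|\nabla q|^2+U_{yy}qq_{yy}\big)\,dy=-\int\big(U_{yy}(|\nabla q|^2+q_y^2)+U_{yyy}qq_y\big)\,dy. \tag{4.4}
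$$

Consequently,

$$
\nu(\nabla w,\nabla Tw)\ge\frac\nu2\int_\Omega\rho U_\nu|\nabla^2q|^2-C\nu D. \tag{4.5}
$$

For $v_P$ there are no $x$-derivatives of $U$, and (4.4) equals $2\int(|\nabla q|^2+q_y^2)\,dy$. In that case $-C\nu D$ in (4.5) can be replaced by $(2-C\lambda)\nu D$.

*Step 4: conclusion.* Adding the three estimates,

$$
A(w,Tw)\ge\frac14\int_{\Gamma_N}U^2|\nabla q|^2+\frac12E-C\lambda^3\int_\Omega\rho q^2-C\nu D. \tag{4.6}
$$

If $\lambda\ge\nu$, Lemma 3.1 on each vertical section gives

$$
\nu D\le C(\nu/\lambda)^{1/3}E,\qquad \lambda^3\int_\Omega\rho q^2\le C(\lambda^7/\nu)^{1/3}E. \tag{4.7}
$$

This proves (i), for $C_1$ large and $c_1$ small.

In case (ii), $q$ is odd in $y$. Lemma 3.1(c) replaces the second bound in (4.7) by $C\lambda^2E$, which is absorbed for small $c_1$.

In case (iii), the last term of (4.6) is replaced by $(1-C\lambda)\nu D$. The term containing $\lambda^3$ is absorbed by (4.7) if $\lambda\ge\nu$. If $\lambda\le\nu$, it is at most $C\lambda^2\nu D$ and is again absorbed. □

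Apply the Lax–Milgram theorem to the form $A(\cdot,T\cdot)$. Whenever (4.2) holds and $|F(Tz)|\le M|||z|||$ for all $z\in\boldsymbol V$, the equation $A(w,\cdot)=F$ has a unique solution in $\boldsymbol V$, and $|||w|||\le M/c_0$. In case (ii), this applies in the subspace of symmetric fields, which $T$ preserves.

## 5 Estimates for the Nonlinear Terms

In this section $0\le\lambda\le1$, $0<\kappa\le1$ and $r=\kappa\nu^{11/10}$.

**Lemma 5.1** *Let $z\in\boldsymbol V$, and let $u,u',w\in H^1(\Omega)^2$ vanish on $\Gamma_W$. Then*

$$
|(u\cdot\nabla w,Tz)|+|(w\cdot\nabla u,Tz)|\le C\nu^{-1/2}\|u\|_{H^1}\|w\|_\lambda\,|||z|||. \tag{5.1}
$$

*If $u-u'\in\boldsymbol V$ and $\|u\|_{H^1},\|u'\|_{H^1},\delta\le r$, then*

$$
|N(u,Tz)-N(u',Tz)|\le C\kappa^{1/2}|||u-u'|||\;|||z|||. \tag{5.2}
$$

*Proof* Put $\varphi=Tz$. On each section, $|u|^2\le d\int|u_y|^2dy$ and $d\le CU_\nu^{1/2}$. Hence (3.4) gives

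$$
\|\rho^{-1/2}|u||\varphi|\|_{L^2}\le C\nu^{-1/2}\|\nabla u\|_{L^2}|||z|||.
$$

In the same way, $\||w||\varphi|\|_{L^2}\le C\nu^{-1/2}\|w\|_\lambda|||z|||$. The Cauchy–Schwarz inequality proves (5.1).

Now let $w=u-u'$. By (5.1) and (3.3), the convective part of the difference in (5.2) is at most $Cr\nu^{-1}|||w|||\,|||z|||$. The boundary part is one half of

$$
\int_{\Gamma_N}\Psi(U+u_1)\,w\cdot\varphi+\int_{\Gamma_N}\big[\Psi(U+u_1)-\Psi(U+u_1')\big](\bar v+u'-v_r)\cdot\varphi. \tag{5.3}
$$

Let $t=|u|+|u'|+\delta$. Then $\|t\|_{L^p(\Gamma_N)}\le C_pr$ for all $p<\infty$, and $|\Psi(U+u_1)|\le Kt$. By (3.3) and (3.4), the first integral in (5.3) is at most

$$
K\Big(\int_{\Gamma_N}U^{-1/2}t^2|w|^2\Big)^{1/2}\Big(\int_{\Gamma_N}U^{1/2}|\varphi|^2\Big)^{1/2}\le Cr\nu^{-1}|||w|||\,|||z|||.
$$

For the second integral we distinguish the cases $U\le2t$ and $U>2t$. By (2.5), with $s=21/22$,

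$$
|\Psi(U+u_1)-\Psi(U+u_1')|\le C\min\{1,t^2/U^2\}|w|\le C(\nu+t)\Big(\frac tU\Big)^s\frac{|w|}{U_\nu}.
$$

The function $U^{-s}$ is bounded in $L^{p_0}(\Gamma_N)$ for some $p_0>1$. All the other factors are controlled in every $L^p(\Gamma_N)$. Hölder's inequality and (3.6) therefore bound the second integral by

$$
C\,\nu\,r^s\,\nu^{-2}|||w|||\,|||z|||=C\kappa^s\nu^{1/20}|||w|||\,|||z|||.
$$

Since $r\nu^{-1}\le\kappa$, (5.2) follows. □

**Proposition 5.2** *Assume (4.2). For every sufficiently small $\kappa$ there is $\kappa_1=\kappa_1(K,\kappa)>0$ with the following property. Let $\delta\le r$, and let $G$ be solenoidal, zero on $\Gamma_W$, with $\|G\|_{H^1}\le r/2$. Suppose that, for some $M\le\kappa_1\nu^{8/5}$,*

$$
\Big|A(G,Tz)+N(G,Tz)+\int_{\Gamma_N}\sigma\cdot Tz\Big|\le M|||z|||\qquad\forall z\in\boldsymbol V.
$$

*Then (2.4) with $g=\bar v+G$ has exactly one solution with $\|v-\bar v\|_{H^1}\le r$, and*

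$$
\|v-\bar v-G\|_\lambda\le C\nu^{-1/2}M.
$$

*Proof* For $w\in\boldsymbol V$, define $Sw\in\boldsymbol V$ by

$$
A(Sw,\varphi)=-A(G,\varphi)-N(G+w,\varphi)-\int_{\Gamma_N}\sigma\cdot\varphi\qquad\forall\varphi\in\boldsymbol V.
$$

Then $|||S0|||\le M/c_0$. On the ball $|||w|||\le2M/c_0$, estimate (3.3) gives

$$
\|w\|_{H^1}\le C\kappa_1\nu^{11/10}\le r/2,
$$

provided $\kappa_1$ is small. For small $\kappa$, (5.2) shows that $S$ has Lipschitz constant at most $1/2$ on this ball. Hence $S$ maps the ball into itself and has a fixed point. This solves (3.1) and satisfies the stated estimate.

If $w$ is the difference of two solutions with $\|v-\bar v\|_{H^1}\le r$, then (4.2) and (5.2) give $c_0|||w|||^2\le C\kappa^{1/2}|||w|||^2$. Thus $w=0$. □

## 6 Truncation Error for Attached Flows

**Theorem 6.1** *There are positive constants $\nu_0,\kappa,c,C$, depending only on $K$, with the following property. Assume (2.1) and (2.5), with $\nu\le\nu_0$, $L\ge2$ and $\delta\le K\nu^2$. Let $\bar v$ be an attached flow. Then (2.4) with $g=\bar v|_{\Gamma_{in}}$ has exactly one solution $v$ such that $\|v-\bar v\|_{H^1(\Omega)}\le\kappa\nu^{11/10}$. It satisfies*

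$$
\|v-\bar v\|_\lambda\le C\nu^{-7/8}\big(\|\sigma\|_\infty+\delta\big)\le C\nu^{9/8},\qquad\lambda=c\,\nu^{1/7}. \tag{6.1}
$$

*If the configuration is symmetric, (6.1) holds with $\lambda=c$.*

*Proof* Take $\lambda=c_1\nu^{1/7}$. For small $\nu$ we are in case (i) of Theorem 4.2. We apply Proposition 5.2 with $G=0$.

By (2.5), $\|\Psi(U)(\bar v-v_r)\|_{L^{20}(\Gamma_N)}\le C\delta$. Hence (3.5) and (2.6) allow us to take

$$
M=C\nu^{-3/8}\big(\|\sigma\|_\infty+\delta\big)\le C\nu^{13/8}.
$$

Since $13/8>8/5$, the hypotheses of the proposition hold for small $\nu$. This gives existence, uniqueness and (6.1).

In a symmetric configuration, $\sigma$ is symmetric, because $\bar p_y$ is odd in $y$. We repeat the argument among symmetric fields, using case (ii) with $\lambda=c_1$. By parity, (3.1) then also holds for antisymmetric test fields. The resulting solution coincides with $v$ by uniqueness. □

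Thus the error at distance at least $\ell$ from the outlet is bounded by $C\nu^{9/8}\exp(-c\,\ell\,\nu^{1/7})$. The outlet may be placed where the flow is still far from developed.

**Remark 6.2** (Arbitrary upstream regions) Attach to $\Omega$, along $\Gamma_{in}$, any upstream region with Dirichlet boundary conditions, such as a stenosis containing recirculation. Suppose that a steady flow in the enlarged Lipschitz domain restricts to an attached flow $\bar v$ in $\Omega$. Add to it the error $w=v-\bar v$ of Theorem 6.1, extended by zero. The sum coincides with the true flow in the upstream region. It solves the enlarged truncated problem with the force changed by at most $C\nu^{9/8}e^{-\lambda L}$ in the dual norm.

Indeed, cutting off its stream function splits any test field into an element of $\boldsymbol V$ and a field that vanishes for $x\ge1$. The residual vanishes on the first part. On the second it is bounded by $C\|w\|_{H^1(Q_0)}$ times the $H^1$ norm of the test field. This is a backward error estimate, and it needs no stability assumption upstream.

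## 7 Flows Near the Poiseuille Flow at Every Reynolds Number

We first record a decay estimate that does not depend on the outflow condition.

**Proposition 7.1** *Assume (4.2), and let $\kappa$ be sufficiently small. Let $v,v'$ be weak solutions of the Navier–Stokes equations in $\Omega$ with the same force and inflow, vanishing on $\Gamma_W$. If both lie within $\kappa\nu^{11/10}$ of $\bar v$ in $H^1(\Omega)$, then*

$$
\|v-v'\|_\lambda\le C\nu^{-1}\|v-v'\|_{H^1(Q_{L-1})}. \tag{7.1}
$$

*Proof* Write $w=v-v'=\operatorname{curl}\chi$. Let $\zeta(x)$ be a smooth cutoff equal to $1$ for $x\le L-1$ and to $0$ for $x\ge L-\frac12$. Put $w_0=\operatorname{curl}(\zeta\chi)$ and $w_1=w-w_0$. Then $\|w_1\|_\lambda\le C\|w\|_{H^1(Q_{L-1})}$.

The field $Tw_0$ vanishes on all of $\partial\Omega$. With $u=v-\bar v$ and $u'=v'-\bar v$, the difference of the equations gives

$$
A(w_0,Tw_0)=-A(w_1,Tw_0)-(u\cdot\nabla w+w\cdot\nabla u',Tw_0).
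$$

By (4.2), (3.7), (5.1) and (3.3),

$$
c_0|||w_0|||\le C\nu^{-1/2}\|w_1\|_\lambda+C\kappa|||w_0|||.
$$

We absorb the last term and apply (3.3) once more. □

Now consider the straight channel $\Omega_L=(0,L)\times(-1,1)$ with $f=0$. Let the inflow $g$ have the same flux as $v_P$, and put

$$
\varepsilon_g=\|g-v_P\|_{H^{1/2}_{00}(\Gamma_{in})}+\delta.
$$

**Theorem 7.2** *There are positive constants $\kappa,c,C$, depending only on $K$, with the following property. Let $0<\nu\le1$ and $\varepsilon_g\le c\nu^{21/10}$, and assume (2.5). For every $L\ge2$, problem (2.4) has exactly one solution $v_L$ with $\|v_L-v_P\|_{H^1(\Omega_L)}\le\kappa\nu^{11/10}$. It satisfies*

$$
\|v_L-v_P\|_{H^1(\Omega_L)}\le C\nu^{-1}\varepsilon_g. \tag{7.2}
$$

*In the half-strip $\Omega_\infty$ there is exactly one steady flow $v_\infty$ with inflow $g$, no-slip walls and $\|v_\infty-v_P\|_{H^1(\Omega_\infty)}\le\kappa\nu^{11/10}$. Moreover,*

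$$
\|v_L-v_\infty\|_\lambda\le C\nu^{-2}\varepsilon_g,\qquad\lambda=c\,\nu^{1/7}. \tag{7.3}
$$

*Proof* Here $\bar v=v_P$ and $\sigma=0$. Choose a solenoidal lifting $G$ of $g-v_P$, vanishing on the walls and for $x\ge1$, with $\|G\|_{H^1}\le C\varepsilon_g$.

Use Theorem 4.2(iii) with $\lambda=0$. By (3.7), (5.1) and (3.5), Proposition 5.2 applies with

$$
M=C\nu^{-1/2}\varepsilon_g\le Cc\,\nu^{8/5}.
$$

This gives $v_L$ and (7.2).

For $L'>L$, apply Proposition 7.1 in $\Omega_L$ to $v_L$ and $v_{L'}$, with $\lambda=c_1\nu^{1/7}$. Together with (7.2), it yields $\|v_L-v_{L'}\|_\lambda\le C\nu^{-2}\varepsilon_g$. Hence $v_{L'}$ converges in $H^1$ on bounded sets as $L'\to\infty$. The limit $v_\infty$ is a solution in the stated ball and satisfies (7.3). Uniqueness of $v_\infty$ follows by letting $L\to\infty$ in (7.1). □

**Remark 7.3** (Velocity tracking) Theorem 7.2 defines a control-to-state map near the Poiseuille inflow for every $\mathrm{Re}\ge1$ and every length. Consider the tracking cost

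$$
\mathcal J_L(g)=\tfrac12\|v_L-v_\Omega\|^2_{L^2(\Omega_\ell)}+\tfrac\tau2\|g\|_{H^{1/2}}^2,\qquad\ell<L.
$$

By (7.3),

$$
\big|\mathcal J_L(g)^{1/2}-\mathcal J_\infty(g)^{1/2}\big|\le C\nu^{-2}\varepsilon_g\,e^{-c\nu^{1/7}(L-\ell)}.
$$

The optimal values over any set of such controls therefore converge at the same exponential rate.

## 8 Optimality of the Exponent 1/7

In this section $U=1-y^2$, $m=UU_\nu$, and one-dimensional integrals and $L^2$ norms are taken over $(-1,1)$. The field $\operatorname{curl}(e^{\lambda x}\phi(y))$ solves the equations linearized at $v_P$, with no-slip walls, if and only if

$$
\nu(\partial_y^2+\lambda^2)^2\phi=\lambda\big[U(\phi''+\lambda^2\phi)-U''\phi\big],\qquad\phi(\pm1)=\phi'(\pm1)=0. \tag{8.1}
$$

We first prove the existence of a mode with the rate predicted in [9].

**Lemma 8.1** *There are absolute constants $c_2,C_2>0$ such that, for all small $\nu$, problem (8.1) has a nonzero real solution for some $\lambda_*\in[c_2\nu^{1/7},C_2\nu^{1/7}]$.*

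*Proof* Write $\phi=U_\nu q$ with $q\in H^2_0(-1,1)$. Since $U\phi''-U''\phi=(mq'-\nu U'q)'$, the weak form of (8.1) is $B_\lambda(q,\theta)=0$ for all $\theta\in H^2_0$, where

$$
B_\lambda(q,\theta)=\lambda\int mq'\theta'-\lambda^3\int mq\theta+\nu\int(U_\nu q)''\theta''+R(q,\theta).
$$

Here

$$
R(q,\theta)=-\lambda\nu\int U'q\theta'-2\nu\lambda^2\int\phi'\theta'+\nu\lambda^4\int\phi\theta,\qquad |R(q,\theta)|\le C\lambda\nu\|q'\|\|\theta'\|.
$$

Let $n(q)^2=\lambda\int mq'^2+\nu\int(U_\nu q''^2+q'^2)$. As in (4.4), $\int(U_\nu q)''q''=\int(U_\nu q''^2+4q'^2)$. For small $\lambda>0$ it follows that

$$
n(q)^2\le B_\lambda(q,q)+\lambda^3\int mq^2\le5\,n(q)^2. \tag{8.2}
$$

By Lemma 3.1(c), $B_\lambda$ is coercive on $Y=\{\theta\in H^2_0:\theta(0)=0\}$ for all $\lambda$ in an interval $(0,c]$ independent of $\nu$. Hence there is a unique $q_\lambda\in H^2_0$ with $q_\lambda(0)=1$ and $B_\lambda(q_\lambda,\theta)=0$ for $\theta\in Y$. It depends continuously on $\lambda$, and

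$$
B_\lambda(q_\lambda,\theta)=\mu(\lambda)\,\theta(0)\quad(\theta\in H^2_0),\qquad\mu(\lambda)=B_\lambda(q_\lambda,q_\lambda).
$$

It suffices to show that $\mu$ changes sign. By (8.2) and Lemma 3.1(b), $\mu(c_2\nu^{1/7})>0$ for small $c_2$.

Now let $\lambda=C_2\nu^{1/7}$, and write $q=q_\lambda$ and $n=n(q)$. Put

$$
\eta=(\nu/\lambda)^{1/3}=C_2^{-7/3}\lambda^2.
$$

Choose a smooth $\theta$ with values in $[0,1]$, equal to $0$ for $d\le\eta$ and to $1$ for $d\ge2\eta$, with $|\theta^{(j)}|\le C\eta^{-j}$ for $j=1,2$. Then

$$
\lambda\int m\theta'^2+\nu\int U_\nu\theta''^2\le C\lambda\eta.
$$

Lemma 3.1(a) gives $\nu\|q'\|^2\le C\eta n^2$, so that $\nu\|q'\|\|\theta''\|\le Cn(\lambda\eta)^{1/2}$. Since $(U_\nu q)''=U_\nu q''+2U'q'-2q$, we conclude that

$$
\mu(\lambda)=B_\lambda(q,\theta)\le Cn(\lambda\eta)^{1/2}-\lambda^3\int mq\theta. \tag{8.3}
$$

By Lemma 3.1(c), $\|q-1\|\le2n\lambda^{-1/2}$. Also $\|\theta-1\|\le2\eta^{1/2}$. Comparing (8.3) with the lower bound in (8.2), we find

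$$
n^2\le Cn(\lambda\eta)^{1/2}+\lambda^3\int mq(q-\theta)\le Cn(\lambda\eta)^{1/2}+C\big(\lambda^{5/2}n+\lambda^2n^2+\lambda^3\eta^{1/2}\big).
$$

For fixed $C_2$ and $\nu\to0$, this gives $n^2\le\lambda^3\big(CC_2^{-7/3}+o(1)\big)$. In particular, $q\to1$ in $L^2$ and $\int mq^2\to\int U^2=16/15$. The upper bound in (8.2) now gives

$$
\mu(\lambda)\le\lambda^3\Big(5CC_2^{-7/3}-\tfrac{16}{15}+o(1)\Big)<0
$$

for $C_2$ large and $\nu$ small. □

**Theorem 8.2** *Assume (2.5) with $\delta=0$, let $\nu$ be sufficiently small, and let $\lambda_*$ be as in Lemma 8.1. For every $L\ge2$ there are $\varepsilon>0$ and an unforced attached flow $\bar v$ in the straight channel $\Omega_L$ for which the solution $v$ of Theorem 6.1 satisfies*

$$
C^{-1}\varepsilon e^{\lambda_*s}\le\|v-\bar v\|_{H^1(Q_s)}\le C\varepsilon e^{\lambda_*s}\qquad\text{for }\ \lambda_*^{-1}\log(C/\nu)\le s\le L-1. \tag{8.4}
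$$

*Moreover, $\|\sigma\|_\infty\le C_\nu\,\varepsilon e^{\lambda_*L}$, with $C_\nu$ independent of $L$. Consequently, if $\lambda>C_2\nu^{1/7}$, no estimate $\|v-\bar v\|_\lambda\le C(\nu)\|\sigma\|_\infty$ holds for all lengths and all attached flows.*

*Proof* Let $\phi$ be the smooth solution given by Lemma 8.1, normalized by $\|\phi\|_{H^2}=1$. Put $z=\operatorname{curl}(e^{\lambda_*x}\phi)$. Then $\|z\|_{H^1(Q_s)}$ is comparable to $e^{\lambda_*s}$, with absolute constants.

In the longer channel $\Omega'=(-1,L+1)\times(-1,1)$, the form $A$ associated with $v_P$ is invertible by Theorem 4.2(iii). For small $\varepsilon$, the contraction principle gives $w\in\boldsymbol V(\Omega')$ with $\|w\|_{H^1}=O(\varepsilon^2)$ and

$$
A(w,\varphi)+\big((\varepsilon z+w)\cdot\nabla(\varepsilon z+w),\varphi\big)=0\qquad\forall\varphi\in\boldsymbol V(\Omega').
$$

Here the constants in $O(\varepsilon^2)$ may depend on $\nu$ and $L$. The field $\bar v=v_P+\varepsilon z+w$ solves the unforced Navier–Stokes equations in $\Omega'$.

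By regularity for the Stokes system in the interior and up to flat walls [20, Chapter IV], $w$ and its pressure, suitably normalized, are $O(\varepsilon^2)$ in $C^3(\overline{\Omega_L})$. For $\varepsilon$ small enough, $\bar v$ therefore satisfies (2.3) in $\Omega_L$, and $\|\sigma\|_\infty\le C_\nu\varepsilon e^{\lambda_*L}$.

The inflow $g=\bar v|_{\Gamma_{in}}$ has the flux of $v_P$, and $\varepsilon_g\le C\varepsilon$. Theorem 7.2 gives a solution of (2.4) with

$$
\|v-v_P\|_{H^1(\Omega_L)}\le C\nu^{-1}\varepsilon.
$$

For small $\varepsilon$ it lies in the uniqueness ball of Theorem 6.1, so it is the solution considered there. Thus $v-\bar v=-\varepsilon z$ up to an $H^1$ error of at most $C\nu^{-1}\varepsilon$. This proves (8.4).

Finally, fix $s=\lambda_*^{-1}\log(C/\nu)$. For large $L$, (8.4) gives

$$
\|v-\bar v\|_\lambda\ge c_\nu\,e^{(\lambda-\lambda_*)L}\|\sigma\|_\infty,
$$

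with $c_\nu>0$ independent of $L$. Letting $L\to\infty$ proves the last assertion. □

## 9 Conclusions

For attached, slowly varying flows in plane channels at large Reynolds number, the CDN and DDN conditions admit a solution close to the true flow, wherever the outlet is placed. The same holds for the RDDN condition when $\delta=O(\mathrm{Re}^{-2})$. The error decays upstream over a length of order $\mathrm{Re}^{1/7}$, much shorter than the development length, and this order is optimal. Under symmetry, the decay length is bounded independently of Re. Near the Poiseuille flow, local well-posedness and exponential convergence hold at every $\mathrm{Re}\ge1$, without symmetry.

Uniqueness is proved only in a neighbourhood of the given flow, and we do not claim that the polynomial prefactors are optimal. Theorem 6.1 assumes the attached flow as given. Separated flows are covered only when the separation lies upstream of an attached section, in the backward sense of Remark 6.2. Outlets that cut a recirculation zone, and three-dimensional pipes, are not treated.
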